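# A Short Proof of the Effective Dimension Bound for Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Zhang's generalization bound in terms of the scale-sensitive effective dimension. The setting is his: a convex model in a Hilbert function space with bounded kernel, a loss whose second derivative lies between two positive constants and whose slope at the best predictor is bounded, and a scale that is large enough for the sample size. We factor a quadratic lower bound on the excess loss, so that the sample matters only through the mean of one random vector. The deviation of this mean is estimated by expanding a power series, without quoting any concentration theorem. The bound keeps its original constants, with half the failure probability.

## 1 Introduction

In supervised learning we observe independent examples $(x_1,y_1),\dots,(x_n,y_n)$ from an unknown distribution, and use them to choose a function $p(x)$ that predicts $y$. Let $E$ denote the true expectation and $\hat E$ the average over the sample. Given a loss function $f$, the true and the observed risks of $p$ are

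$$L(p)=E f(p(x),y),\qquad \hat L(p)=\hat E f(p(x),y).$$

We work in the setting of Zhang [11]. Predictors belong to a Hilbert function space $H$, in which evaluation is an inner product: $p(x)=p\cdot\phi_x$. The feature vectors satisfy $\|\phi_x\|_H\le M_H$ for a positive constant $M_H$. As usual, $x\mapsto\phi_x$ is taken to be strongly measurable, so that vector valued expectations make sense. The model is a convex set $\Omega\subset H$, and $p_\Omega$ is a minimizer of $L$ over $\Omega$, with finite risk.

The loss is twice differentiable in its first argument, and

$$0<c_l\le \tfrac12 f_1''(p(x),y)\le c_u,\qquad |f_1'(p_\Omega(x),y)|\le c_\Omega \tag{1}$$

for all $x$, $y$ and $p\in\Omega$. We put $\alpha=c_u/c_l\ge1$. For a scale $\lambda>0$, let

$$Q_\lambda=(E\phi_x\phi_x^T+\lambda I)^{-1},\qquad \psi_x=Q_\lambda^{1/2}\phi_x,\qquad D_\lambda=E\|\psi_x\|_H^2,\qquad M_\lambda=\sup_x\|\psi_x\|_H .$$

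The number $D_\lambda$ is the effective dimension.

The main result of [11], Theorem 3.1 there, is as follows. Let $t>0$ and $\epsilon=\sqrt{2tD_\lambda/n}+4tM_\lambda/n$, and suppose that $\alpha\epsilon M_\lambda\le 1/2$. Then with probability at least $1-4e^{-t}$, an arbitrary sample dependent estimator $\hat p\in\Omega$ satisfies

$$L(\hat p)\le L(p_\Omega)+4\alpha[\hat L(\hat p)-\hat L(p_\Omega)]+3\lambda c_l\|\hat p-p_\Omega\|_H^2+\frac{4\alpha^2c_\Omega^2\epsilon^2}{c_l}. \tag{2}$$

Our aim is a simpler proof of this statement.

The proof in [11] treats the linear and the quadratic parts of the excess loss separately. Each part needs its own ratio inequality, variance estimate and application of a Bernstein inequality in Hilbert spaces, which is quoted without proof. The quadratic part also needs an eigenvalue bound in a space of operators with a weighted trace norm. The two estimates are joined by a union bound, and a quadratic inequality is then solved for the risk.

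We keep the two parts together. Their sum is a product of two linear forms, and is therefore a linear function of one random vector. After one tail estimate for this vector, (2) follows from the Cauchy–Schwarz inequality and $2ab\le a^2+b^2$. We prove the tail estimate by multiplying out even powers of a norm. The only probabilistic tools are independence and Markov's inequality.

The original proof is the closest earlier argument, and the simplest earlier proof of (2) that we know. Later analyses of regularized estimators [1, 4, 6] are sharper in several respects, but they retain separate concentration steps for the gradient and for the covariance or Hessian. The offset Rademacher method of [5] covers more general classes, and relies on an exponential Efron–Stein inequality. The elementary argument of [7] avoids concentration, but gives a bound in expectation for well-specified ridge regression.

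Several of our ingredients are borrowed. From [11] we take the Taylor bounds, the first order condition, the normalization by $Q_\lambda$, and the use of Cauchy–Schwarz to treat all predictors at once. Appending the response to the feature vector is a known way to turn least squares into a Gram matrix problem [2, Section 4.1]. Our factorization is a variant of it, in which the slope of the loss is appended to only one of the two factors. The tail estimate is a known inequality [9, 10], and the use of $\cosh$ to prove it comes from [8, 9]. Discarding terms in which an index occurs once is the classical moment method; see [3] for a scalar version, credited there to Kannan. Our contribution is the reduction to a single vector, weighted so that no constant in (2) is lost, and the short complete proof that results.

## 2 Factorization of loss function

Write $g=f_1'(p_\Omega(x),y)$. For $p\in\Omega$, let $h=p-p_\Omega$ and

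$$q_p=h(x)\,\big(g+c_l\,h(x)\big).$$

The following facts, which are implicit in Section 2 of [11], allow us to work with $q_p$ in place of the loss.

**Lemma 2.1** *Assume (1). For all $p\in\Omega$,*

$$\hat Eq_p\le\hat L(p)-\hat L(p_\Omega),\qquad c_lEh^2\le Eq_p,\qquad L(p)-L(p_\Omega)\le\alpha Eq_p .$$

**Proof** By Taylor's theorem,

$$gh+c_lh^2\le f(p(x),y)-f(p_\Omega(x),y)\le gh+c_uh^2 .$$

The lower bound gives the first claim. For $0<\theta\le1$, the upper bound applied to $p_\Omega+\theta h\in\Omega$ gives $0\le\theta E[gh]+\theta^2c_uEh^2$, because $p_\Omega$ is optimal. Dividing by $\theta$ and letting $\theta\to0$ yields $E[gh]\ge0$, which is the second claim. It also shows that $E[gh]+c_uEh^2\le\alpha Eq_p$, which gives the third. □

Next we write both factors of $q_p$ as inner products. Let $u_p=Q_\lambda^{-1/2}h$, and define two vectors in $\mathbb R\oplus H$, with the convention $0/0=0$:

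$$v_p=\big(c_\Omega,\ c_lM_\lambda u_p\big),\qquad \chi=\big(g/c_\Omega,\ \psi_x/M_\lambda\big).$$

Then $h(x)=u_p\cdot\psi_x$ and $g+c_lh(x)=v_p\cdot\chi$. Moreover,

$$\|u_p\|^2=Eh^2+\lambda\|h\|_H^2,\qquad \|v_p\|^2=c_\Omega^2+c_l^2M_\lambda^2\|u_p\|^2 . \tag{3}$$

Let $u\otimes v$ denote the Hilbert tensor product. In coordinates it is the array $(u_jv_k)$ with the sum of squares norm, and all we need is the rule $(u\otimes v)\cdot(u'\otimes v')=(u\cdot u')(v\cdot v')$. Put $W=\psi_x\otimes\chi$. Since both components of $\chi$ have norm at most one,

$$q_p=(u_p\otimes v_p)\cdot W,\qquad \|W\|^2\le2\|\psi_x\|^2 . \tag{4}$$

The vector $W$ depends on $(x,y)$ but not on $p$. It remains to bound $\|\hat EW-EW\|$.

## 3 Empirical deviation inequality and generalization bounds

**Lemma 3.1** *Let $W_1,\dots,W_n$ be independent copies of a random vector $W$ in a real Hilbert space, with $\|W\|\le R$ and $E\|W\|^2\le\sigma^2$. For each $t>0$, with probability at least $1-2e^{-t}$,*

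$$\|\hat EW-EW\|\le\sigma\sqrt{\frac{2t}{n}}+\frac{2Rt}{3n}.$$

**Proof** We may assume $\sigma>0$. Let $\xi_i=W_i-EW$ and $Z=\sum_i\xi_i$. Set $\mu_0=1$, $\mu_1=0$, and $\mu_m=E\|\xi_1\|^m$ for $m\ge2$. Consider the expansion

$$\|Z\|^{2k}=\sum_{i_1,\dots,i_{2k}}(\xi_{i_1}\cdot\xi_{i_2})\cdots(\xi_{i_{2k-1}}\cdot\xi_{i_{2k}}).$$

A term in which each index $i$ occurs $m_i$ times has expectation at most $\prod_i\mu_{m_i}$. Indeed, if some $m_i=1$, then the term is linear in $\xi_i$ and has mean zero. Otherwise we apply Cauchy–Schwarz to each inner product and use independence.

There are $(2k)!/\prod_im_i!$ terms with given multiplicities. Multiplying by $s^{2k}/(2k)!$, where $s>0$, and summing over $k$ gives

$$E\cosh(s\|Z\|)\le\sum_{m_1+\dots+m_n\text{ even}}\ \prod_{i=1}^n\frac{s^{m_i}\mu_{m_i}}{m_i!}\le\Big(1+\sum_{m\ge2}\frac{s^m\mu_m}{m!}\Big)^n .$$

For $m\ge2$ we have $\mu_m\le\sigma^2(2R)^{m-2}$ and $m!\ge2\cdot3^{m-2}$. Thus, with $b=2R/3$ and $sb<1$,

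$$E\cosh(s\|Z\|)\le\exp\Big(\frac{ns^2\sigma^2}{2(1-sb)}\Big).$$

Take $\rho=\sigma\sqrt{nt/2}$ and $s=t/(\rho+bt)$. Then $1-sb=s\rho/t$, and the exponent equals $s\rho$. By Markov's inequality and $e^z\le2\cosh z$,

$$P(\|Z\|>2\rho+bt)\le2e^{s\rho-s(2\rho+bt)}=2e^{-t}.$$

Dividing the threshold by $n$ proves the lemma. □

We can now prove the main result.

**Theorem 3.1** *In the setting of Section 1, assume (1). Let $\lambda,t,\epsilon>0$ satisfy*

$$\epsilon\ge\sqrt{\frac{2tD_\lambda}{n}}+\frac{2tM_\lambda}{3n},\qquad \alpha\epsilon M_\lambda\le\frac12 .$$

*Then with probability at least $1-2e^{-t}$, inequality (2) holds simultaneously for all $\hat p\in\Omega$.*

**Proof** By (4), Lemma 3.1 applies with $R=\sqrt2M_\lambda$ and $\sigma^2=2D_\lambda$. So $\|\hat EW-EW\|\le\sqrt2\,\epsilon$ with probability at least $1-2e^{-t}$. On this event, every $p\in\Omega$ satisfies

$$4\alpha(Eq_p-\hat Eq_p)\le4\sqrt2\,\alpha\epsilon\|u_p\|\|v_p\|\le2c_l\|u_p\|^2+\frac{4\alpha^2\epsilon^2}{c_l}\|v_p\|^2\le3c_l\|u_p\|^2+\frac{4\alpha^2c_\Omega^2\epsilon^2}{c_l}. \tag{5}$$

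The first step is Cauchy–Schwarz in (4), the second is $2ab\le a^2+b^2$, and the third uses (3) and $4\alpha^2\epsilon^2M_\lambda^2\le1$. Lemma 2.1, $\alpha+3\le4\alpha$ and (5) now give

$$L(p)-L(p_\Omega)+3c_lEh^2\le4\alpha Eq_p\le4\alpha[\hat L(p)-\hat L(p_\Omega)]+3c_l\|u_p\|^2+\frac{4\alpha^2c_\Omega^2\epsilon^2}{c_l}.$$

Since $\|u_p\|^2=Eh^2+\lambda\|h\|_H^2$, the term $3c_lEh^2$ cancels and leaves (2). □

The choice $\epsilon=\sqrt{2tD_\lambda/n}+4tM_\lambda/n$ gives Theorem 3.1 of [11] in full, with $2e^{-t}$ in place of $4e^{-t}$.

The factor $\sqrt2$ that comes from merging the two parts of the loss costs nothing, for the following reason. Separate estimates bound $Eq_p-\hat Eq_p$ by $\epsilon\|u_p\|(a+b)$, where $a=c_\Omega$ and $b=c_lM_\lambda\|u_p\|$. Our estimate has $\sqrt{2(a^2+b^2)}$ in place of $a+b$. The two agree when $a=b$, and in the limiting case $\alpha\epsilon M_\lambda=1/2$ this is exactly where the last two steps of (5) are equalities.

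For bounded models we also recover Corollary 3.1 of [11].

**Corollary 3.1** *Assume (1), and let $\Omega$ have diameter at most $A$ in $H$. Put $\kappa=3c_lA^2+c_\Omega^2/(c_lM_H^2)$. Let $t>0$, and suppose that $\bar D\ge\max\{D_\lambda,1/(2\alpha)\}$ and $\lambda\ge32\alpha^2M_H^2\bar Dt/n$. Then with probability at least $1-2e^{-t}$, all $\hat p\in\Omega$ satisfy*

$$L(\hat p)\le L(p_\Omega)+4\alpha[\hat L(\hat p)-\hat L(p_\Omega)]+\kappa\lambda .$$

**Proof** Take $\epsilon=\sqrt\lambda/(2\alpha M_H)$. Since $M_\lambda\le M_H/\sqrt\lambda$, we have $\alpha\epsilon M_\lambda\le1/2$. The condition on $\lambda$ reads $t\bar D/n\le\epsilon^2/8$. Hence $\sqrt{2tD_\lambda/n}\le\epsilon/2$ and $tM_\lambda/n\le\epsilon/(16\alpha\bar D)\le\epsilon/8$, so Theorem 3.1 applies. □

## 4 Examples

We indicate how rates obtained in [11] follow from Corollary 3.1. Assume (1), let $\Omega$ be bounded, and let $\hat p$ minimize $\hat L$ over $\Omega$. Each bound below holds with probability at least $1-2e^{-t}$. The estimates of $D_\lambda$ are proved in Appendix A.

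**Arbitrary bounded kernels**

If $n\ge8t$, we may take $\lambda=4\alpha M_H^2\sqrt{2t/n}$ and $\bar D=M_H^2/\lambda$. Then

$$L(\hat p)-L(p_\Omega)\le4\alpha\kappa M_H^2\sqrt{2t/n}.$$

**Finite dimensional spaces**

If $\dim H=d\ge1$, we may take $\bar D=d$. Then

$$L(\hat p)-L(p_\Omega)\le32\alpha^2\kappa M_H^2\,dt/n.$$

**Polynomial eigenvalue decay**

Suppose that $D_\lambda\le C\lambda^{-1/\beta}$ for all $\lambda>0$, where $\beta>1$. Take $\lambda=(32\alpha^2CM_H^2t/n)^{\beta/(\beta+1)}$ and $\bar D=C\lambda^{-1/\beta}$. If $n$ is large enough that $\lambda\le(2\alpha C)^\beta$, then

$$L(\hat p)-L(p_\Omega)\le\kappa\big(32\alpha^2CM_H^2\,t/n\big)^{\beta/(\beta+1)}.$$

For the smoothing splines considered in [11], $\beta$ is twice the order of smoothness.

## 5 Conclusion

We have proved the effective dimension bound of [11] from first principles, under its original assumptions and with its original constants. The slope of the loss can be treated as one more feature, so the gradient and the covariance need not be estimated separately. The proof then consists of a Taylor bound, the factorization (4), one power series and the chain of inequalities (5). The effective dimension enters only through the second moment bound $E\|W\|^2\le2D_\lambda$.

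## A Estimates of the effective dimension

These standard facts (compare Appendix A of [11]) are used only in Section 4.

**Proposition A.1** *We have $D_\lambda\le\min\{\dim H,\ M_H^2/\lambda\}$. If the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $E\phi_x\phi_x^T$ satisfy $\lambda_j\le cj^{-\beta}$ with $\beta>1$, then $D_\lambda\le\frac{\beta}{\beta-1}(c/\lambda)^{1/\beta}$.*

**Proof** Expanding $\phi_x$ in an orthonormal eigenbasis gives $D_\lambda=\sum_j\lambda_j/(\lambda_j+\lambda)$ and $\sum_j\lambda_j=E\|\phi_x\|_H^2\le M_H^2$. The $j$-th term of $D_\lambda$ is at most $\min\{1,\lambda_j/\lambda\}$, which proves the first claim. Under the decay assumption,

$$D_\lambda\le\int_0^\infty\min\{1,cz^{-\beta}/\lambda\}\,dz=\frac{\beta}{\beta-1}(c/\lambda)^{1/\beta}.\qquad\square$$
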